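\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\overset{\rm d}{\longrightarrow}}

\title{\bf A short proof of the limit theorems for drift estimators
in a stable Cox-Ingersoll-Ross model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textit{Abstract:} Li and Ma proved consistency and limit theorems for the
weighted and unweighted conditional least squares estimators of the drift
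of a stable Cox-Ingersoll-Ross model. We give a short proof of these
theorems. It rests on an expansion of the one-step characteristic function
and an elementary lemma on products along a Markov chain. Regular
variation, convergence of point processes and rates of mixing are not
used. The argument gives the limit law of the unweighted estimator for
every index $1<\alpha<2$, without the restriction $\alpha<(1+\sqrt5)/2$.
\end{quote}

\section{Introduction}

Fix constants $a,b,\sigma>0$ and $1<\alpha\le2$. The \textit{stable
Cox-Ingersoll-Ross model} (SCIR-model) is the nonnegative solution of
\begin{equation}\label{sde}
dX_t=(a-bX_t)\,dt+\sigma X_{t-}^{1/\alpha}\,dZ_t,
\end{equation}
where $\{Z_t\}$ is a L\'evy process with
$\E e^{-uZ_t}=\exp\{tu^\alpha/\alpha\}$ for $\re u\ge0$. If $\alpha=2$, the
noise is a standard Brownian motion and (\ref{sde}) is the interest rate
model of Cox et al.\ (1985). If $\alpha<2$, it is the centered stable
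process with L\'evy measure $[\alpha\Gamma(-\alpha)]^{-1}z^{-\alpha-1}dz$
on $(0,\infty)$, and the solution has heavy tails. Strong existence and
uniqueness are due to Fu and Li (2010). The law of $X_0$ is arbitrary.

Conditional least squares estimation goes back to Klimko and Nelson (1978).
Wei and Winnicki (1990) studied a weighted version for Galton-Watson
processes with immigration, and Overbeck and Ryd\'en (1997) obtained
Gaussian limits for estimators of both kinds when $\alpha=2$. The case
$\alpha<2$ was treated by Li and Ma (2013). All our references to their
work are to the arXiv version of January 2013; we have not compared it with
the journal version.

Suppose that $X_0,X_1,\dots,X_n$ are observed. Put
\begin{equation}\label{par}
\gamma=e^{-b},\qquad m=a/b,\qquad \rho=m(1-\gamma),\qquad
\eps_k=X_k-\gamma X_{k-1}-\rho .
\end{equation}
The \textit{conditional least squares estimators} (CLSEs)
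$(\hat\gamma_n,\hat\rho_n)$ and the \textit{weighted conditional least
squares estimators} (WCLSEs) $(\check\gamma_n,\check\rho_n)$ are the values
of $(\gamma',\rho')$ that minimize, respectively,
\begin{equation}\label{ls}
\sum_{k=1}^n(X_k-\gamma'X_{k-1}-\rho')^2
\qquad\text{and}\qquad
\sum_{k=1}^n\frac{(X_k-\gamma'X_{k-1}-\rho')^2}{1+X_{k-1}} .
\end{equation}
The estimators $(\hat b_n,\hat a_n)$ and $(\check b_n,\check a_n)$ are their
images under the map
\begin{equation}\label{map}
(\gamma,\rho)\mapsto(b,a)
=\Big(-\log\gamma,\ -\frac{\rho\log\gamma}{1-\gamma}\Big).
\end{equation}
Where these prescriptions fail to define an estimator, it may be given any
value.

The main result of Li and Ma (2013, Theorems 5.2--5.5) has two parts. The
WCLSEs are strongly consistent, and their errors multiplied by
$n^{(\alpha-1)/\alpha}$ have an $\alpha$-stable limit. The CLSEs are weakly
consistent, and for $\alpha<(1+\sqrt5)/2$ their errors multiplied by
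$n^{(\alpha-1)/\alpha^2}$ have a limit given by a ratio of two dependent
stable variables. We prove both parts, with the same limit laws, in
Theorems \ref{wclse} and \ref{clse}. Our proof also covers the range
$(1+\sqrt5)/2\le\alpha<2$, which was left open there. Their result on
estimating $\sigma$ from high frequency data is a separate matter and is
not considered here.

Li and Ma establish geometric mixing, joint regular variation of three
stationary sequences and anti-clustering bounds, with the help of Hult and
Lindskog (2007). They then obtain limits of point processes from Basrak and
Segers (2009), and pass to partial sums by truncation. The golden ratio
enters when the small terms of $\sum X_{k-1}\eps_k$ are bounded by their
absolute values. Barczy et al.\ (2021) give a variant of this method, also
based on point processes, for Galton-Watson processes with heavy-tailed
immigration.

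We compute the transforms of the partial sums directly. Each is the
expectation of a product $\prod_{k\le n}W_n(X_{k-1},X_k)$. Lemma
\ref{product} gives its limit as soon as one has bounded functions
$h_n\to1$ with
\[
\E_x[W_n(x,X_1)h_n(X_1)]=h_n(x)+n^{-1}f(x)+o(n^{-1})
\]
in $L^1$ of the stationary law. For the WCLSEs we take $h_n=1$. For the
CLSEs we take $h_n(x)=h(n^{-1/\alpha}x)$, where $h$ is an explicit function
that accounts for the geometric decay of the process from a high level.
Thus only a single step of the chain has to be estimated.

These devices have precedents. Correcting by $h_n$ is the perturbed test
function method; see Kushner (1984). The function $h$ is the analogue of
the eigenfunction of the limiting Fourier operator used for stochastic
recursions by Guivarc'h and Le Page (2008) and Buraczewski et al.\ (2010,
2012). Lemma \ref{product} takes the place of the spectral perturbation
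theory in those papers. For $h_n=1$ it is a form of the principle of
conditioning; see Jakubowski (1986) and El Machkouri et al.\ (2020). Mixed
Laplace and Fourier transforms are a standard tool for self-normalized
sums; see, e.g., Matsui et al.\ (2023).

Section 2 recalls the transition Laplace transform, which is the only fact
about the model that we quote, and deduces ergodicity from it. The one-step
estimates are in Section 3. They are applied to partial sums in Section 4
and to the estimators in Section 5.

\medskip
\textbf{Notation.} We write $\Prob_x,\E_x$ and $\Prob_\nu,\E_\nu$ when
$X_0=x$ and when $X_0$ has law $\nu$. Complex powers take their principal
values, so $\re(-i\theta)^\alpha=|\theta|^\alpha\cos(\pi\alpha/2)\le0$ for
real $\theta$. We put
\[
a_n=n^{1/\alpha},\qquad c_n=n^{(\alpha+1)/\alpha^2}=a_n^{1+1/\alpha}.
\]
Constants $C$ may change from line to line. They depend only on the
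parameters of the model and on quantities that have been explicitly fixed.

\section{Transition laws and ergodicity}

The SCIR-model is a continuous-state branching process with immigration;
see Kawazu and Watanabe (1971), Fu and Li (2010) and Li (2011, Chapters 3
and 9). This means that it is a Markov process whose transition semigroup
$(P_t)$ satisfies
\begin{equation}\label{laplace}
\E_xe^{-uX_t}=\exp\Big\{-xv_t(u)-a\int_0^tv_s(u)\,ds\Big\},\qquad u\ge0,
\end{equation}
where $\partial_tv_t=-bv_t-\alpha^{-1}\sigma^\alpha v_t^\alpha$ and
$v_0(u)=u$. The same holds with $a=0$. The equation is linear in
$v_t^{1-\alpha}$, and its solution is
\begin{equation}\label{v}
v_t(u)=ue^{-bt}\big(1+k_tu^{\alpha-1}\big)^{-1/(\alpha-1)},\qquad
k_t=\frac{\sigma^\alpha}{\alpha b}\big(1-e^{-(\alpha-1)bt}\big).
\end{equation}
If $\re u\ge0$, then $\re u^{\alpha-1}\ge0$. Hence (\ref{laplace}), with
$v_t$ given by (\ref{v}), extends to $\re u\ge0$ by analyticity and
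continuity. Define
\[
d_t(u)=ue^{-bt}-v_t(u),\qquad
p(t)=\frac{e^{-bt}k_t}{\alpha-1},\qquad p=p(1),\qquad
q=a\int_0^1p(t)\,dt .
\]

\begin{lemma}\label{taylor}
For $t\ge0$ and $\re u\ge0$,
\[
|d_t(u)|\le Ce^{-bt}|u|^\alpha,\qquad
|d_t(u)-p(t)u^\alpha|\le C|u|^{2\alpha-1}.
\]
\end{lemma}

\begin{proof}
The function $(1+z)^{-1/(\alpha-1)}$ has bounded first and second
derivatives on $\re z\ge0$. Apply Taylor's formula at $0$ with
$z=k_tu^{\alpha-1}$, and note that $k_t$ is bounded.
\end{proof}

In particular, differentiating (\ref{laplace}) at $u=0+$ gives
$\E_xX_1=\gamma x+\rho$, that is, $\E_x\eps_1=0$.

\begin{proposition}\label{stationary}
There is a stationary law $\mu$ such that $\|\nu P_t-\mu\|_{\rm var}\to0$
as $t\to\infty$ for every initial law $\nu$. It has mean $m$ and is not a
point mass. Its moments of order $\beta\in(0,\alpha)$ are finite, and so is
its second moment if $\alpha=2$.
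\end{proposition}

\begin{proof}
As $t\to\infty$, the Laplace transform of $P_t(0,\cdot)$ tends to
\[
L(u)=\exp\Big\{-a\int_0^\infty v_s(u)\,ds\Big\}=e^{-mu+D(u)},\qquad
D(u)=a\int_0^\infty d_s(u)\,ds .
\]
By (\ref{v}) and Lemma \ref{taylor}, $0<D(u)\le Cu^\alpha$ for $u>0$. So
$L$ is the transform of a law $\mu$ with mean $m$, and $\mu\ne\delta_m$.
This law is stationary by (\ref{laplace}) and the identity
$v_s\circ v_t=v_{s+t}$. For $0<u\le1$ we have
\[
\int(e^{-ux}-1+ux)\,\mu(dx)=L(u)-1+mu\le Cu^\alpha .
\]
The integrand is nonnegative, and is at least $e^{-1}$ for $x\ge1/u$. Thus
$\mu[1/u,\infty)\le Cu^\alpha$, which gives the moments of order less than
$\alpha$. If $\alpha=2$, divide by $u^2$ and use Fatou's lemma.

For the convergence we use the extinction probability, which also underlies
the coupling of Li and Ma. By (\ref{laplace}), $P_t(x,\cdot)$ is the
convolution of $P_t(0,\cdot)$ with the law whose transform is
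$e^{-xv_t(u)}$. Letting $u\to\infty$, we see that the latter has mass
$\exp\{-xe^{-bt}k_t^{-1/(\alpha-1)}\}$ at zero. This tends to $1$ as
$t\to\infty$, so $\|P_t(x,\cdot)-P_t(0,\cdot)\|_{\rm var}\to0$ for every
$x$. Now integrate with respect to $\nu$ and with respect to $\mu$.
\end{proof}

Write $\mu(f)=\int f\,d\mu$, and let $\|\cdot\|_1$ be the norm of
$L^1(\mu)$.

\begin{corollary}\label{ergodic}
{\rm(i)} If $f\in L^1(\mu)$, then $\|P_Nf-\mu(f)\|_1\to0$ as $N\to\infty$.

{\rm(ii)} If $G$ is a real Borel function with $\E_\mu|G(X_0,X_1)|<\infty$,
then, under every initial law,
$n^{-1}\sum_{k=1}^nG(X_{k-1},X_k)\to\E_\mu G(X_0,X_1)$ almost surely.
\end{corollary}

\begin{proof}
For bounded $f$, (i) follows from Proposition \ref{stationary}. It extends
to $L^1(\mu)$ because $P_N$ is a contraction there. By (i) the stationary
chain is mixing, hence ergodic, so Birkhoff's theorem gives (ii) under
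$\Prob_\mu$. The event $A$ on which the convergence holds is shift
invariant. Therefore
$\Prob_\nu(A)=\Prob_{\nu P_N}(A)\to\Prob_\mu(A)=1$.
\end{proof}

\section{One-step estimates}

In this section we study $\varphi(x,\theta)=\E_xe^{i\theta\eps_1}$ and use
it to check the test function needed for the CLSEs.

\begin{lemma}\label{phi}
For $x\ge0$ and $\theta,\eta\in\R$,
\begin{align}
|\varphi(x,\theta)-1|&\le C(1+x)|\theta|^\alpha,\label{phi1}\\
\lim_{n\to\infty}n[\varphi(x,\theta/a_n)-1]
&=(q+px)(-i\theta)^\alpha,\label{phi2}\\
\big|\varphi(x,\theta)-e^{px(-i\theta)^\alpha}\big|
&\le C\big(|\theta|^\alpha+x|\theta|^{2\alpha-1}\big),\label{phi3}\\
|\varphi(x,\theta+\eta)-\varphi(x,\theta)\varphi(x,\eta)|
&\le C(1+x)|\theta\eta|^{\alpha/2}.\label{phi4}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{laplace}),
\[
\varphi(x,\theta)
=\exp\Big\{xd_1(-i\theta)+a\int_0^1d_s(-i\theta)\,ds\Big\},
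\]
and the exponent has nonpositive real part since $|\varphi|\le1$. So
(\ref{phi1})--(\ref{phi3}) follow from Lemma \ref{taylor} and the
inequality $|e^z-e^{z'}|\le|z-z'|$ for $\re z,\re z'\le0$. The difference
in (\ref{phi4}) equals
\[
\E_x\big[(e^{i\theta\eps_1}-\varphi(x,\theta))
(e^{i\eta\eps_1}-\varphi(x,\eta))\big].
\]
Since $\E_x|e^{i\theta\eps_1}-\varphi(x,\theta)|^2=1-|\varphi(x,\theta)|^2
\le2|1-\varphi(x,\theta)|$, the Cauchy-Schwarz inequality and (\ref{phi1})
give (\ref{phi4}).
\end{proof}

For the rest of this section let $1<\alpha<2$. Given $r$ with $\re r\ge0$
and $\tau\in\R$, define for $y\in\R$
\begin{equation}\label{gh}
\begin{split}
g(y)&=\exp\big\{-ry^2+p(-i\tau)^\alpha|y|^{\alpha+1}\big\},\\
h(y)&=\prod_{j=0}^\infty g(\gamma^jy)
=\exp\Big\{-\frac{ry^2}{1-\gamma^2}
+\frac{p(-i\tau)^\alpha|y|^{\alpha+1}}{1-\gamma^{\alpha+1}}\Big\}.
\end{split}
\end{equation}
Then $|g|\le1$, $|h|\le1$ and
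\begin{equation}\label{functional}
h(y)=g(y)h(\gamma y).
\end{equation}
As $h(y)=1+O(y^2)$ near zero, we may also define
\[
I(r,\tau)=\frac1{\Gamma(-\alpha)}\int_0^\infty(h(y)-1)\frac{dy}{y^{\alpha+1}} .
\]
To see why $h$ is the natural choice, note that by (\ref{phi3}) a step from
the level $x=a_ny$ gives the factor
$\exp\{-rx^2/a_n^2+i\tau x\eps_1/c_n\}$ a mean close to $g(y)$. The step
ends near $a_n\gamma y$, so $h(y)$ collects the factors along the whole
descent.

\begin{proposition}\label{key}
Let $1<\alpha<2$, and fix $r>0$ and $\tau\in\R$. Put $h_n(x)=h(x/a_n)$ and
\[
f_n(x)=n\Big\{\E_x\big[e^{-rx^2/a_n^2+i\tau x\eps_1/c_n}h_n(X_1)\big]
-h_n(x)\Big\}.
\]
Then $f_n(x)\to(q+px)I(r,\tau)$ in $L^1(\mu)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The function $h$ is of class $C^2$, and $h''$ is absolutely continuous with
$h'''(y)=O(|y|^{\alpha-2})$ near zero. Because $r>0$, the functions
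$h,h',h'',h'''$ are integrable and $h''$ is bounded. Fourier inversion
therefore gives
\begin{equation}\label{fourier}
h(y)=\int_\R e^{i\xi y}\hat h(\xi)\,d\xi,\qquad
|\hat h(\xi)|\le C(1+|\xi|)^{-3}.
\end{equation}
In particular $\int(1+|\xi|^\alpha)|\hat h(\xi)|\,d\xi<\infty$. For every
real $\theta$,
\begin{equation}\label{rep}
\E_x\big[e^{i\theta\eps_1}h_n(X_1)\big]
=\int_\R e^{i\xi(\gamma x+\rho)/a_n}\,
\varphi(x,\theta+\xi/a_n)\,\hat h(\xi)\,d\xi .
\end{equation}
From now on let $y=x/a_n$ and $\theta=\tau x/c_n$. Since
$c_n^\alpha=a_n^{\alpha+1}$, we have
\[
g(y)=e^{-ry^2}e^{px(-i\theta)^\alpha},\qquad
n|\theta|^\alpha=|\tau|^\alpha x^\alpha/a_n .
\]
By (\ref{functional}), $f_n(x)=J_1+J_2+J_3+J_4$, where
\begin{align*}
J_1&=ng(y)\big[\E_xh_n(X_1)-h_n(\gamma x+\rho)\big],\\
J_2&=ng(y)\big[h_n(\gamma x+\rho)-h_n(\gamma x)\big],\\
J_3&=ne^{-ry^2}\big[\varphi(x,\theta)-e^{px(-i\theta)^\alpha}\big]
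\E_xh_n(X_1),\\
J_4&=ne^{-ry^2}\big\{\E_x[e^{i\theta\eps_1}h_n(X_1)]
-\varphi(x,\theta)\E_xh_n(X_1)\big\}.
\end{align*}

\textit{The main term.} By (\ref{fourier}) and (\ref{rep}),
\[
J_1=g(y)\int_\R e^{i\xi(\gamma x+\rho)/a_n}\,
n[\varphi(x,\xi/a_n)-1]\,\hat h(\xi)\,d\xi .
\]
By (\ref{phi1}) the integrand is bounded by
$C(1+x)|\xi|^\alpha|\hat h(\xi)|$, which is integrable with respect to
$\mu(dx)d\xi$. Also $g(y)\to1$ for fixed $x$. So (\ref{phi2}) and dominated
convergence give
\[
J_1\to(q+px)\int_\R(-i\xi)^\alpha\hat h(\xi)\,d\xi
\qquad\text{in }L^1(\mu).
\]
Insert the L\'evy-Khintchine formula
\[
(-i\xi)^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty
(e^{i\xi z}-1-i\xi z)\frac{dz}{z^{\alpha+1}} .
\]
The integral of the modulus is $C|\xi|^\alpha$, so Fubini's theorem
applies. As $h(0)=1$ and $h'(0)=0$, it yields
$\int(-i\xi)^\alpha\hat h(\xi)\,d\xi=I(r,\tau)$.

\textit{The remaining terms.} Since $|h'(z)|\le C|z|$, we have
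$|J_2|\le C(1+x)n/a_n^2$. This tends to zero in $L^1(\mu)$ because
$\alpha<2$. By (\ref{phi3}),
\[
|J_3|\le Ce^{-ry^2}\big(x^\alpha a_n^{-1}
+x^{2\alpha}a_n^{-(\alpha+1-1/\alpha)}\big).
\]
By (\ref{rep}) and by (\ref{phi4}) with $\eta=\xi/a_n$,
\[
|J_4|\le Ce^{-ry^2}(1+x)(n|\theta|^\alpha)^{1/2}
\le Ce^{-ry^2}(1+x)^{1+\alpha/2}a_n^{-1/2}.
\]
Each of these three terms is at most $Ce^{-ry^2}(1+x)^ja_n^{-l}$, where
$j\ge\alpha$ and $j-l$ equals, respectively,
\[
\alpha-1,\qquad \alpha-1+1/\alpha,\qquad(\alpha+1)/2 .
\]
All three numbers lie in $(0,\alpha)$. Fix $\beta<\alpha$ larger than all
of them. Since $1+x\le a_n(1+y)$ and $(1+y)^{j-\beta}e^{-ry^2}$ is bounded,
\[
e^{-ry^2}(1+x)^ja_n^{-l}\le C(1+x)^\beta a_n^{j-l-\beta}.
\]
This tends to zero in $L^1(\mu)$ by Proposition \ref{stationary}.
\end{proof}

\section{Products and partial sums}

The following lemma turns a one-step estimate into a limit theorem.

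\begin{lemma}\label{product}
Let $W_n(x,x')$ and $h_n(x)$ be complex Borel functions of modulus at most
one that tend pointwise to $1$. Suppose that
\[
f_n(x):=n\big\{\E_x[W_n(x,X_1)h_n(X_1)]-h_n(x)\big\}
\]
converges to $f(x)$ in $L^1(\mu)$. Then for every initial law $\nu$,
\[
\lim_{n\to\infty}\E_\nu\prod_{k=1}^nW_n(X_{k-1},X_k)=e^{\mu(f)} .
\]
\end{lemma}

\begin{proof}
Suppressing $n$, put $\Pi_k=\prod_{j=1}^kW_n(X_{j-1},X_j)$ and
$z_k=\E_\mu[\Pi_kh_n(X_k)]$. The Markov property gives
$n(z_{k+1}-z_k)=\E_\mu[\Pi_kf_n(X_k)]$. Fix $N\ge1$. For $k\ge N$,
stationarity and the Markov property give
\begin{align*}
\big|n(z_{k+1}-z_k)-\E_\mu[\Pi_{k-N}f(X_k)]\big|
&\le\|f_n-f\|_1+\E_\mu|(\Pi_N-1)f(X_N)|,\\
\big|\E_\mu[\Pi_{k-N}f(X_k)]-\mu(f)\E_\mu\Pi_{k-N}\big|
&\le\|P_Nf-\mu(f)\|_1,\\
\big|\E_\mu\Pi_{k-N}-z_k\big|&\le\E_\mu|\Pi_N-1|+\|h_n-1\|_1 .
\end{align*}
The bounds do not depend on $k$. The first and third tend to zero as
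$n\to\infty$, by the hypotheses and dominated convergence. The numbers
$\delta_k=n(z_{k+1}-z_k)-\mu(f)z_k$ are bounded by $\|f_n\|_1+|\mu(f)|$, so
the indices $k<N$ are negligible and
\[
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}|\delta_k|
\le\|P_Nf-\mu(f)\|_1 .
\]
By Corollary \ref{ergodic}(i), the left side is zero. Iterating
$z_{k+1}=(1+\mu(f)/n)z_k+\delta_k/n$, we get
\[
\big|z_n-(1+\mu(f)/n)^nz_0\big|
\le\frac{e^{|\mu(f)|}}n\sum_{k=0}^{n-1}|\delta_k|\to0 .
\]
Both $|z_0-1|$ and $|z_n-\E_\mu\Pi_n|$ are at most $\|h_n-1\|_1$. Hence
$\E_\mu\Pi_n\to e^{\mu(f)}$.

Under any initial law the first $N$ factors of $\Pi_n$ tend to $1$, so
$\E_\nu\Pi_n-\E_{\nu P_N}\Pi_{n-N}\to0$. Using this for $\nu$ and for
$\mu$, we find
\[
\limsup_{n\to\infty}|\E_\nu\Pi_n-\E_\mu\Pi_n|\le\|\nu P_N-\mu\|_{\rm var},
\]
which tends to zero as $N\to\infty$.
\end{proof}

We apply the lemma, under an arbitrary initial law, to the sums
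\[
U_{1,n}=\sum_{k=1}^n\eps_k,\quad
U_{2,n}=\sum_{k=1}^n\frac{\eps_k}{1+X_{k-1}},\quad
S_{1,n}=\sum_{k=1}^nX_{k-1}^2,\quad
S_{2,n}=\sum_{k=1}^nX_{k-1}\eps_k .
\]

\begin{theorem}\label{U}
Let $1<\alpha\le2$. Then $a_n^{-1}(U_{1,n},U_{2,n})\tod(U_1,U_2)$, where
$(U_1,U_2)$ is $\alpha$-stable and
\begin{equation}\label{cfU}
\E e^{i(\theta_1U_1+\theta_2U_2)}
=\exp\Big\{\int\Big[-i\Big(\theta_1+\frac{\theta_2}{1+x}\Big)\Big]^\alpha
(q+px)\,\mu(dx)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta_1,\theta_2$ and let $w(x)=\theta_1+\theta_2/(1+x)$. In Lemma
\ref{product} take $h_n=1$ and
$W_n(x,x')=\exp\{iw(x)(x'-\gamma x-\rho)/a_n\}$. Then
$f_n(x)=n[\varphi(x,w(x)/a_n)-1]$. By (\ref{phi1}) and (\ref{phi2}), this
is bounded by $C(1+x)$ and tends to $(q+px)(-iw(x))^\alpha$. So the
characteristic functions converge to the right side of (\ref{cfU}). Its
exponent is continuous and positively homogeneous of degree $\alpha$, and
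L\'evy's continuity theorem completes the proof.
\end{proof}

Now let $1<\alpha<2$. Let $\{y_j\}$ be the atoms of a Poisson random
measure on $(0,\infty)$ with intensity $\kappa y^{-\alpha-1}dy$, where
\[
\kappa=\frac{q+pm}{\Gamma(-\alpha)}
=\frac{a\sigma^\alpha(1-\gamma^\alpha)}{\alpha^2b^2\Gamma(-\alpha)},
\]
and let $\zeta$ be an independent copy of $Z_1$. Define
\begin{equation}\label{series}
S_1=\frac1{1-\gamma^2}\sum_jy_j^2,\qquad
S_2=\Big(\frac{\alpha p}{1-\gamma^{\alpha+1}}
\sum_jy_j^{\alpha+1}\Big)^{1/\alpha}\zeta .
\end{equation}
Poisson series of this kind also describe the limit in Barczy et al.\
(2021). Both series converge almost surely because $2>\alpha$ and
$\alpha+1>\alpha$. They are strictly positive because the intensity has
infinite mass. Thus $S_2/S_1$ is well defined and its law has no atoms.
Conditioning on $\{y_j\}$ and using the exponential formula for Poisson
measures, we obtain
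\begin{equation}\label{cfS}
\E e^{-rS_1+i\tau S_2}=\E\prod_jh(y_j)=\exp\{(q+pm)I(r,\tau)\},
\qquad \re r\ge0,\ \tau\in\R .
\end{equation}

\begin{theorem}\label{S}
Let $1<\alpha<2$. Then $(a_n^{-2}S_{1,n},c_n^{-1}S_{2,n})\tod(S_1,S_2)$.
\end{theorem}

\begin{proof}
Denote the normalized pair by $(A_n,B_n)$. Apply Lemma \ref{product} with
the functions $h_n$ of Proposition \ref{key} and with
\[
W_n(x,x')=\exp\{-rx^2/a_n^2+i\tau x(x'-\gamma x-\rho)/c_n\}.
\]
In view of (\ref{cfS}), this gives
\[
\E e^{-rA_n+i\tau B_n}\to\E e^{-rS_1+i\tau S_2},\qquad r>0,\ \tau\in\R .
\]
The rest is the usual continuity argument. Taking $\tau=0$ shows that
$A_n\tod S_1$. Since
$|\E e^{i\tau B_n}-\E e^{-rA_n+i\tau B_n}|\le1-\E e^{-rA_n}$, letting
$n\to\infty$ and then $r\to0$ shows that $B_n\tod S_2$. So the pairs are
tight. Any subsequential limit has the transform (\ref{cfS}) for $r>0$, and
hence for $\re r\ge0$ by analyticity and continuity. It therefore has the
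same characteristic function as $(S_1,S_2)$.
\end{proof}

\begin{remark}\label{same}
These are the limit laws of Li and Ma (2013). In their notation
$(p,q)=\alpha^{-1}\sigma^\alpha(p_\alpha,q_\alpha)$. So (\ref{cfU}) is
their formula (4.7), where $w^\alpha e^{-i\pi\alpha/2}$ stands for
$(-iw)^\alpha$. Their formula (4.11) for
$\E e^{i\lambda_1S_1+i\lambda_2S_2}$ involves variables $V_1,V_2$ with
characteristic function $e^{p(-i\theta)^\alpha}$. With $r=-i\lambda_1$ and
$\tau=\lambda_2$, the two expectations in it are $1-g(y)$ and
$h(\gamma y)$, and it reads
\[
\exp\Big\{-\frac{\kappa}{1-\gamma^\alpha}
\int_0^\infty(1-g(y))h(\gamma y)\frac{dy}{y^{\alpha+1}}\Big\}.
\]
By (\ref{functional}), $(1-g(y))h(\gamma y)=[1-h(y)]-[1-h(\gamma y)]$. The
integral is thus $(1-\gamma^\alpha)\int_0^\infty(1-h(y))y^{-\alpha-1}dy$,
and the expression equals (\ref{cfS}).
\end{remark}

\section{Asymptotics of the estimators}

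It remains to express the estimation errors through the four sums. Put
\[
\bar X_n=\frac1n\sum_{k=1}^nX_{k-1},\quad
\Lambda_n=\frac1n\sum_{k=1}^n\frac1{1+X_{k-1}},\quad
\lambda=\int\frac{\mu(dx)}{1+x},\quad F=(1+m)\lambda-1 .
\]
Jensen's inequality gives $F>0$, since $\mu$ is not a point mass. By
Corollary \ref{ergodic}(ii) and $\E_x\eps_1=0$, almost surely
\begin{equation}\label{lln}
\bar X_n\to m,\qquad\Lambda_n\to\lambda,\qquad
U_{1,n}/n\to0,\qquad U_{2,n}/n\to0 .
\end{equation}
The normal equations for (\ref{ls}) say that the residuals are orthogonal
to $1$ and $X_{k-1}$ for the CLSEs, and to $1$ and $(1+X_{k-1})^{-1}$ for
the WCLSEs. Their solutions are
\begin{align}
\check\gamma_n-\gamma
&=\frac{\Lambda_nU_{1,n}-U_{2,n}}{n[(1+\bar X_n)\Lambda_n-1]},
&\check\rho_n-\rho
&=\frac{U_{1,n}}n-\bar X_n(\check\gamma_n-\gamma),\label{errW}\\
\hat\gamma_n-\gamma
&=\frac{S_{2,n}-\bar X_nU_{1,n}}{S_{1,n}-n\bar X_n^2},
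&\hat\rho_n-\rho
&=\frac{U_{1,n}}n-\bar X_n(\hat\gamma_n-\gamma).\label{errC}
\end{align}
The map (\ref{map}) is smooth near the true value $(\gamma,\rho)$, where
its differential is
\begin{equation}\label{diff}
(u,v)\mapsto\Big(-e^bu,\ \frac{b(v+mu)}{1-\gamma}-me^bu\Big).
\end{equation}

\begin{theorem}\label{wclse}
Let $1<\alpha\le2$. Under every initial law, $(\check\gamma_n,\check\rho_n)$
and $(\check b_n,\check a_n)$ are strongly consistent. With $(U_1,U_2)$
given by (\ref{cfU}) and $R=F^{-1}(\lambda U_1-U_2)$,
\begin{align*}
n^{(\alpha-1)/\alpha}(\check\gamma_n-\gamma,\ \check\rho_n-\rho)
&\tod(R,\ U_1-mR),\\
n^{(\alpha-1)/\alpha}(\check b_n-b,\ \check a_n-a)
&\tod\Big(-e^bR,\ \frac{bU_1}{1-e^{-b}}-me^bR\Big).
\end{align*}
\end{theorem}

\begin{proof}
Strong consistency follows from (\ref{lln}), (\ref{errW}) and $F>0$. Since
$n^{(\alpha-1)/\alpha}=n/a_n$, the first limit follows from (\ref{lln}),
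(\ref{errW}), Theorem \ref{U} and Slutsky's lemma. The delta method and
(\ref{diff}) give the second.
\end{proof}

The identities $U_1-mR=F^{-1}[(\lambda-1)U_1+mU_2]$ and
$bF=a\lambda+b(\lambda-1)$ put these limits in the form stated by Li and Ma
(2013, Theorems 5.2 and 5.3). By Remark \ref{same}, the next theorem
contains their Theorems 5.4 and 5.5.

\begin{theorem}\label{clse}
Let $1<\alpha\le2$. Under every initial law, $(\hat\gamma_n,\hat\rho_n)$
and $(\hat b_n,\hat a_n)$ are weakly consistent. If $1<\alpha<2$, then with
$(S_1,S_2)$ given by (\ref{series}),
\begin{align*}
n^{(\alpha-1)/\alpha^2}(\hat\gamma_n-\gamma,\ \hat\rho_n-\rho)
&\tod(1,\,-a/b)\,S_2/S_1,\\
n^{(\alpha-1)/\alpha^2}(\hat b_n-b,\ \hat a_n-a)
&\tod-e^b(1,\,a/b)\,S_2/S_1 .
\end{align*}
\end{theorem}

\begin{proof}
Let $\alpha<2$, and note that $n^{(\alpha-1)/\alpha^2}=a_n^2/c_n$. By
Theorem \ref{U}, $U_{1,n}/a_n$ is tight. Hence $\bar X_nU_{1,n}/c_n$ and
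$n^{(\alpha-1)/\alpha^2}U_{1,n}/n$ tend to zero in probability. By
(\ref{lln}), so does $n\bar X_n^2/a_n^2$. As $S_1>0$ almost surely, the
first limit follows from (\ref{errC}) and Theorem \ref{S}. The delta method
and (\ref{diff}) give the second. These limits imply weak consistency.

If $\alpha=2$, then $\mu$ has a finite and positive variance, and
$X_0\eps_1$ is integrable with mean zero under $\Prob_\mu$. By Corollary
\ref{ergodic}(ii), almost surely $S_{2,n}/n\to0$ and
$S_{1,n}/n-\bar X_n^2$ tends to that variance. Consistency now follows from
(\ref{lln}) and (\ref{errC}).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small

\item Barczy, M., Basrak, B., Kevei, P., Pap, G. and Planini\'c, H. (2021).
Statistical inference of subcritical strongly stationary Galton-Watson
processes with regularly varying immigration. \textit{Stochastic Process.
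Appl.} \textbf{132}. arXiv:1910.01420.

\item Basrak, B. and Segers, J. (2009). Regularly varying multivariate time
series. \textit{Stochastic Process. Appl.} \textbf{119}, 1055--1080.

\item Buraczewski, D., Damek, E. and Guivarc'h, Y. (2010). Convergence to
stable laws for a class of multidimensional stochastic recursions.
\textit{Probab. Theory Related Fields} \textbf{148}, 333--402.

\item Buraczewski, D., Damek, E. and Mirek, M. (2012). Asymptotics of
stationary solutions of multivariate stochastic recursions with heavy
tailed inputs and related limit theorems. \textit{Stochastic Process.
Appl.} \textbf{122}. arXiv:1011.1685.

\item Cox, J., Ingersoll, J. and Ross, S. (1985). A theory of the term
structure of interest rates. \textit{Econometrica} \textbf{53}, 385--407.

\item El Machkouri, M., Jakubowski, A. and Voln\'y, D. (2020). Stable limits
for Markov chains via the Principle of Conditioning. \textit{Stochastic
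Process. Appl.} \textbf{130}. arXiv:1808.04329.

\item Fu, Z. and Li, Z. (2010). Stochastic equations of non-negative
processes with jumps. \textit{Stochastic Process. Appl.} \textbf{120},
306--330.

\item Guivarc'h, Y. and Le Page, E. (2008). On spectral properties of a
family of transfer operators and convergence to stable laws for affine
random walks. \textit{Ergodic Theory Dynam. Systems} \textbf{28}, 423--446.

\item Hult, H. and Lindskog, F. (2007). Extremal behavior of stochastic
integrals driven by regularly varying L\'evy processes. \textit{Ann.
Probab.} \textbf{35}, 309--339.

\item Jakubowski, A. (1986). Principle of conditioning in limit theorems
for sums of random variables. \textit{Ann. Probab.} \textbf{14}, 902--915.

\item Kawazu, K. and Watanabe, S. (1971). Branching processes with
immigration and related limit theorems. \textit{Theory Probab. Appl.}
\textbf{16}, 36--54.

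\item Klimko, L.A. and Nelson, P.I. (1978). On conditional least squares
estimation for stochastic processes. \textit{Ann. Statist.} \textbf{6},
629--642.

\item Kushner, H.J. (1984). \textit{Approximation and Weak Convergence
Methods for Random Processes}. MIT Press.

\item Li, Z. (2011). \textit{Measure-Valued Branching Markov Processes}.
Springer.

\item Li, Z. and Ma, C. (2013). Asymptotic properties of estimators in a
stable Cox-Ingersoll-Ross model. arXiv:1301.3243. Journal version:
\textit{Stochastic Process. Appl.} \textbf{125} (2015), 3196--3233.

\item Matsui, M., Mikosch, T. and Wintenberger, O. (2023). Self-normalized
partial sums of heavy-tailed time series. arXiv:2303.17221.

\item Overbeck, L. and Ryd\'en, T. (1997). Estimation in the
Cox-Ingersoll-Ross model. \textit{Econometric Theory} \textbf{13},
430--461.

\item Wei, C.Z. and Winnicki, J. (1990). Estimation of the means in the
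branching process with immigration. \textit{Ann. Statist.} \textbf{18},
1757--1773.

\end{list}

\end{document}
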